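\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\polmin}{\mathscr{S}}
\newcommand{\polmax}{\mathscr{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{\bf The Limits of Deflation: Order Preserving Reductions\\ from Unichain Mean Payoff Games to Discounted Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akian, Gaubert, Qu and Saadi (2019) solve a mean payoff stochastic game by turning it into a discounted game of the same size. Their deflation needs a state that is accessible from everywhere under all policies. We determine what it costs to drop this hypothesis for unichain two-player games with perfect information. We consider all \emph{order preserving} reductions: the transitions of the discounted game are arbitrary but independent of the rewards, its rewards are nondecreasing affine functions of the original ones, and the winner is preserved for all real rewards in the unit cube.

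A game with $|E|$ state-action triples has such a reduction of size at most $(|E|+1)^{w+1}$. Here $w$ is a combinatorial width of its family of transition rows, and it vanishes exactly under the hypothesis above. Conversely, every unichain family of rows carries games that need size at least $\frac12|E|^{w/21}$. The size can be $2^{\Omega(|E|)}$ even if, under every pair of policies, one of two fixed states is reached from everywhere in a linear number of steps. For games with Dobrushin coefficient at most $1/3$, the worst case size is $|E|^{\Theta(\log|E|)}$. The lower bounds come from a converse to deflation: every order preserving reduction contains a communication protocol that finds a recurrent state.
\end{abstract}

\section{Introduction}

{\bf Context.}
Discounted stochastic games are governed by a contracting operator, whereas mean payoff games are not. A reduction from the second class to the first therefore transfers many algorithms at once. Ross~\cite{ross} gave one for Markov decision processes in which a fixed state is entered with positive probability at every step. Akian and Gaubert~\cite{ag} gave one for two-player games with a common \emph{renewal state}, that is, a state accessible from everywhere under every pair of policies. Feinberg and Huang~\cite{fh} adapted it to infinite state spaces. Akian, Gaubert, Qu and Saadi~\cite{agqs} combined this reduction, a deflation together with an h-transform, with variance reduced value iteration, and obtained sublinear algorithms.

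Their reduction keeps the size of the game and gives the mean payoff exactly. Its transitions do not depend on the rewards, and it only multiplies each reward by a positive number. The hypothesis behind it has two parts: every pair of policies has a single final class, and all these classes share a state. The first part, the \emph{unichain} condition, already makes the mean payoff independent of the initial state. We ask whether the second part can be removed if one is allowed to add states and actions.

\medskip
{\bf Contribution.}
We call a reduction \emph{order preserving} if its transitions do not depend on the rewards, its rewards are nondecreasing affine functions of the original ones, and it decides whether the mean payoff is nonnegative for all real rewards in the unit cube (Definition~\ref{def-red}). The discounted game need not resemble the original game, and its discount factors may be arbitrarily close to $1$. Sizes are measured in state-action triples, and $E$ is the set of triples of the original game. For these reductions we prove the following.

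\begin{enumerate}
\item \emph{Two renewal states instead of one can cost an exponential size} (Theorem~\ref{th-two}). There are deterministic unichain games with two fixed states, one of which is a renewal state for each pair of policies, that need size $2^{|E|/36}$. Size $2^{|E|}$ suffices for every unichain game.

\item \emph{A single parameter governs the worst case} (Theorems~\ref{th-upper} and~\ref{th-lower}). The hypothesis of~\cite{agqs} depends only on which transition rows are available in each state. We attach to every unichain family of rows a \emph{renewal width} $w$, which is zero exactly under that hypothesis. All games with these rows have a reduction of size at most $(|E|+1)^{w+1}$, and some need size $\frac12|E|^{w/21}$.

\item \emph{Fast mixing does not give polynomial size} (Theorem~\ref{th-dob}). When the Dobrushin coefficient is at most $1/3$, the worst case size is $|E|^{\Theta(\log|E|)}$.
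\end{enumerate}

The upper bound in the second result glues together copies of the deflated game of~\cite{agqs}. Hence, in the worst case over games with given rows, no order preserving construction improves on repeated deflation by more than a constant factor in the exponent.

The main step is Theorem~\ref{th-protocol}. Suppose that one party knows a policy of MIN and another knows a policy of MAX. We show that a small reduction gives them a small protocol for finding a renewal state of the pair. To extract the protocol, we evaluate the reduction at a generic reward vector for which all policies tie.

An algorithm that visits every triple of the discounted game, as those of~\cite{agqs} do, inherits our lower bounds. They do not bound the time needed to solve the games by other methods, and they need both players. The sign condition on the rewards is a real restriction, and for approximate reductions we only obtain a bound with unspecified constants (Section~\ref{sec-scope}).

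\medskip
{\bf Comparison with other approaches.}
One can also keep the game and take a discount factor close to $1$; see~\cite{zp}, and~\cite{aggk} for recent work on how close it must be. That factor depends on the rewards or on their encoding, so this is not a reduction in our sense. Fijalkow, Gawrychowski and Ohlmann~\cite{fgo} prove lower bounds for reductions of mean payoff games to safety games by products with an automaton. They handle integer rewards. We need real rewards, but the target is an arbitrary stochastic game. Lower bounds for tropical circuits~\cite{jukna} and monotone maxout networks~\cite{hl} concern acyclic computations that use only maxima or only minima, whereas a discounted game has both and may have cycles. We are not aware of a published lower bound on the size of reductions from mean payoff games to discounted games.

The use of communication to bound monotone computation is due to Karchmer and Wigderson~\cite{kw}, and dag-like protocols come from~\cite{razborov,sokolov}. Renewal width is modelled on the game for resolution width~\cite{ad}. The passage from protocols to width in Section~\ref{sec-lift} is the lifting argument of Garg, G\"o\"os, Kamath and Sokolov~\cite{ggks}, in the simplified form of~\cite{lmmpz}; see~\cite{drv} for larger alphabets. We prove the version we need, but that argument is not new.

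\medskip
Section~\ref{sec-def} sets up reductions and renewal width. Section~\ref{sec-protocol} turns a reduction into a protocol. Section~\ref{sec-size} bounds the size of reductions in terms of the width. Section~\ref{sec-ex} treats the two families of examples and the scope of the results.

\section{Mean payoff games and their reductions}\label{sec-def}

\subsection{Unichain games}

We follow the notation of~\cite{agqs}, and write $[q]=\{1,\dots,q\}$. A game $G$ has a finite state space $S$ and finite nonempty action sets. In state $i$, MIN chooses $a\in A_i$, and then MAX chooses $b\in B_{i,a}$. Let $E$ be the set of triples $e=(i,a,b)$. We write $i(e)$ for the state of $e$, and $P_e$ for the row vector giving the law of the next state. The vector $r\in\R^E$ of rewards paid to MAX is a variable and is not part of $G$.

A policy $\sigma\in\polmin$ of MIN maps $i$ to an element of $A_i$. A policy $\tau\in\polmax$ of MAX maps $(i,a)$ to an element of $B_{i,a}$. A pair $(\sigma,\tau)$ \emph{selects} one triple in each state. These triples form a set $E^{\sigma\tau}$, and their rows form a stochastic matrix $P^{\sigma\tau}$.

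A \emph{renewal state} of a stochastic matrix is a state accessible from every state. Renewal states exist if and only if there is a single final class, and they are then the elements of that class. The following condition is in force throughout.

\begin{assumption}[Unichain condition]
Every matrix $P^{\sigma\tau}$ has a single final class.
\end{assumption}

For $\nu\in\R^E$, put
\[
\partial\nu=\sum_{e\in E}\nu_e\,(\one_{i(e)}-P_e)\in\R^S ,
\]
where $\one_i$ is the $i$th unit row vector. If $\nu\geq0$ is supported in $E^{\sigma\tau}$ and $\partial\nu=0$, then $\nu$ is an invariant measure of $P^{\sigma\tau}$. It therefore only charges triples whose state is in the final class. Let $\mu^{\sigma\tau}$ be the unique such vector of total mass $1$. Both players have optimal policies~\cite{ll}, so the mean payoff is
\begin{equation}\label{e-eta}
\eta(r)=\min_{\sigma}\max_{\tau}\mu^{\sigma\tau}\cdot r
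=\max_{\tau}\min_{\sigma}\mu^{\sigma\tau}\cdot r .
\end{equation}

\subsection{Order preserving reductions}

A \emph{discounted game} $G'$ has a set of states $S'$ and a set of triples $E'$ as above. Each triple $f$ carries a nonnegative row vector $M_f\in\R^{S'}$, the product of a discount factor and a transition row. We require that the matrix $M^{\xi\zeta}$ of every pair of policies $(\xi,\zeta)$ of $G'$ have spectral radius less than $1$. This holds in particular if all discount factors are less than $1$. A \emph{successor} of $f$ is a state $t$ with $M_{ft}>0$. The \emph{size} of $G'$ is $|E'|$.

We give the triple $f$ a reward of the form
\begin{equation}\label{e-reward}
\kappa_f+\Lambda_f\cdot r,\qquad \kappa_f\in\R,\quad\Lambda_f\in\R_+^E .
\end{equation}
The Shapley operator of $G'$ is monotone, and it contracts in a weighted sup-norm that does not depend on $r$~\cite[Thm.~3]{agqs}. So the equations
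\[
V_s(r)=\min_a\max_b Q_{(s,a,b)}(r),\qquad
Q_f(r)=\kappa_f+\Lambda_f\cdot r+M_fV(r)
\]
have a unique solution, which is continuous and nondecreasing in $r$.

\begin{definition}\label{def-red}
An \emph{order preserving reduction} of $G$, or \emph{reduction} for short, is a discounted game with rewards~\eqref{e-reward} and a state $o\in S'$ such that
\[
V_o(r)\geq0\iff\eta(r)\geq0\qquad\text{for all } r\in[-1,1]^E .
\]
It is \emph{value preserving} if $V_o(r)=\eta(r)$ for all $r\in\R^E$.
\end{definition}

Our lower bounds hold for all reductions, and our constructions are value preserving. In this language, deflation is the following statement.

\begin{theorem}[{\cite{ag}; \cite[Lemma~4 and Thm.~4]{agqs}}]\label{th-defl}
If some state $c$ is a renewal state of every $P^{\sigma\tau}$, then $G$ has a value preserving reduction of size $|E|$.
\end{theorem}

There $S'=S$, $o=c$, and the reward of $e$ is $r_e/\varphi_{i(e)}$, where $\varphi_i$ is the maximal expected hitting time of $c$ from $i$.

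\begin{remark}\label{rk-trivial}
Formula~\eqref{e-eta} is itself a value preserving reduction, with one state and discount factor $0$. Its size is $|\polmin||\polmax|$, which is at most $2^{|E|}$ because $k\leq2^{k-1}$ for every integer $k\geq1$.
\end{remark}

We shall use two standard facts about $G'$. First, the payoff of a pair of policies from a state $s$ is an affine function $J_s^{\xi\zeta}(r)=J_s^{\xi\zeta}(0)+\nu_s^{\xi\zeta}\cdot r$ with $\nu_s^{\xi\zeta}\in\R_+^E$. If $f$ is the triple selected in $s$, then
\begin{equation}\label{e-nu}
\nu_s^{\xi\zeta}=\Lambda_f+\sum_{t}M_{ft}\,\nu_t^{\xi\zeta}.
\end{equation}
Second, call $\xi$ \emph{greedy} for $r$ if it attains the minimum defining $V_s(r)$ for every $s$. Call $\zeta$ greedy for $r$ if it attains $\max_bQ_{(s,a,b)}(r)$ for every $(s,a)$. Then $J^{\xi\zeta}(r)\leq V(r)$ whenever $\xi$ is greedy, and $J^{\xi\zeta}(r)\geq V(r)$ whenever $\zeta$ is greedy.

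\subsection{Renewal width}

The \emph{row family} of $G$ is $\cP=(\cP_i)_{i\in S}$, where $\cP_i=\{P_e: i(e)=i\}$. The matrices $P^{\sigma\tau}$ are exactly those obtained by picking one row in each $\cP_i$. So the unichain condition and the hypothesis of Theorem~\ref{th-defl} are properties of $\cP$.

A \emph{position} assigns a row of $\cP_i$, called an \emph{entry}, to each state $i$ in some subset of $S$. It is \emph{renewing} if all its completions to $S$ have a renewal state in common. A searcher starts from the empty position and tries to reach a renewing one. She may erase entries at any time. She may also \emph{query} a state $i$ without an entry, and an adversary then writes any row of $\cP_i$ there. The adversary is not bound by erased answers.

\begin{definition}
The \emph{renewal width} $w(\cP)$ is the least $w$ such that the searcher can force a renewing position while never holding more than $w$ entries.
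\end{definition}

The unichain condition gives $w(\cP)\leq|S|$. We have $w(\cP)=0$ if and only if Theorem~\ref{th-defl} applies.

\begin{example}
Take three states $0,1,2$, each of which can move deterministically to either of the other two. Every matrix has exactly one cycle, but no state lies on all three cycles of length two. Once the entry $0\to1$ is written, every cycle passes through $1$. The entry $0\to2$ is symmetric. So the width is $1$.
\end{example}

\section{From a reduction to a search for a renewal state}\label{sec-protocol}

\subsection{Renewal protocols}

A \emph{rectangle} is a set $X\times Y$ with $X\subset\polmin$ and $Y\subset\polmax$. It is \emph{renewing} if the matrices $P^{\sigma\tau}$ with $(\sigma,\tau)\in X\times Y$ have a renewal state in common.

\begin{definition}
A \emph{renewal protocol} for $G$ is a finite rooted acyclic digraph with a rectangle at each node, such that:
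\begin{enumerate}
\item the rectangle of the root is $\polmin\times\polmax$;
\item each node other than a leaf has at most two children, whose rectangles cover its own;
\item the rectangle of each leaf is renewing.
\end{enumerate}
\end{definition}

The leaves of such a protocol cover $\polmin\times\polmax$. The next theorem therefore says, in particular, that the hypothesis of Theorem~\ref{th-defl} has to hold piecewise, on at most as many rectangles as the reduction has triples.

\begin{theorem}\label{th-protocol}
If a unichain game has an order preserving reduction of size $N$, then it has a renewal protocol with at most $N$ leaves and at most $2N^3$ nodes.
\end{theorem}

We fix such a reduction for the rest of this section. Note that $|S'|\leq N$.

\subsection{Rewards for which all policies tie}

Consider the zero function on $\R^S$ together with the affine functions
\[
u\mapsto J_s^{\xi\zeta}(0)+\partial\nu_s^{\xi\zeta}\cdot u ,
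\]
for all $s$, $\xi$ and $\zeta$. This is a finite set $\mathcal A$ of functions. Choose $u$ with $\|u\|_\infty\leq1/8$ at which distinct members of $\mathcal A$ take distinct values, and put
\[
r^0_e=u_{i(e)}-P_eu .
\]
Then $\nu\cdot r^0=\partial\nu\cdot u$ for all $\nu$. In particular, $\mu^{\sigma\tau}\cdot r^0=0$ for every pair $(\sigma,\tau)$.

For $\sigma\in\polmin$, obtain $r^\sigma$ from $r^0$ by adding $1/2$ on the triples $(i,a,b)$ with $a\neq\sigma(i)$. For $\tau\in\polmax$, obtain $r^\tau$ from $r^0$ by subtracting $1/2$ on the triples with $b\neq\tau(i,a)$. Then $r^\tau\leq r^0\leq r^\sigma$, and $r^\sigma-r^\tau$ is positive outside $E^{\sigma\tau}$. By~\eqref{e-eta}, the mean payoff vanishes at $r^\tau$, $r^0$ and $r^\sigma$.

Let $r$ be one of these vectors, so that $\|r\|_\infty\leq3/4$, and let $\one$ be the all-ones vector. Definition~\ref{def-red} gives $V_o(r)\geq0$, and $V_o(r-\epsilon\one)<0$ for $0<\epsilon\leq1/4$. By continuity,
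\begin{equation}\label{e-root}
V_o(r^\tau)=V_o(r^0)=V_o(r^\sigma)=0 .
\end{equation}

For each $s\in S'$, the number $V_s(r^0)$ is the payoff of a greedy pair. So it is the value at $u$ of exactly one member of $\mathcal A$. Let $\delta_s\in\R^S$ be the linear part of this member. The choice of $u$ gives, for every pair $(\xi,\zeta)$,
\begin{equation}\label{e-generic}
J_s^{\xi\zeta}(r^0)=V_s(r^0)\ \Longrightarrow\ \partial\nu_s^{\xi\zeta}=\delta_s .
\end{equation}
Call $s$ \emph{balanced} if $\delta_s=0$. The state $o$ is balanced, by~\eqref{e-root} and because $\mathcal A$ contains the zero function. Call a triple $f=(s,a,b)$ \emph{tight} if $Q_f(r^0)=V_s(r^0)$.

For each $\tau$, fix a policy $\zeta_\tau$ of MAX in $G'$ that is greedy for $r^\tau$. For each $\sigma$, fix a policy $\xi_\sigma$ of MIN in $G'$ that is greedy for $r^\sigma-\epsilon\one$ along a sequence $\epsilon\downarrow0$. One exists because there are finitely many policies. By continuity it is also greedy for $r^\sigma$. Finally, put
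\[
X_s=\{\sigma: V_s(r^\sigma)=V_s(r^0)\},\qquad
Y_s=\{\tau: V_s(r^\tau)=V_s(r^0)\}.
\]
By~\eqref{e-root}, $X_o=\polmin$ and $Y_o=\polmax$. When a pair $(\sigma,\tau)$ is given, $J_s$ and $\nu_s$ will refer to the pair $(\xi_\sigma,\zeta_\tau)$.

\begin{lemma}\label{lem-squeeze}
Let $(\sigma,\tau)\in X_s\times Y_s$, and let $f$ be the triple selected in $s$ by $(\xi_\sigma,\zeta_\tau)$. Then:
\begin{enumerate}
\item $f$ is tight, and $(\sigma,\tau)\in X_t\times Y_t$ for every successor $t$ of $f$;
\item $\nu_s$ is supported in $E^{\sigma\tau}$, and $\partial\nu_s=\delta_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Greediness and monotonicity give
\begin{align*}
V_s(r^\tau)&\leq Q_f(r^\tau)\leq Q_f(r^0)\leq Q_f(r^\sigma)\leq V_s(r^\sigma),\\
V_s(r^\tau)&\leq J_s(r^\tau)\leq J_s(r^0)\leq J_s(r^\sigma)\leq V_s(r^\sigma).
\end{align*}
Both ends equal $V_s(r^0)$, so equality holds throughout. The first line shows that $f$ is tight. Every summand of $Q_f$ is nondecreasing in $r$, so the same line gives $V_t(r^\tau)=V_t(r^0)=V_t(r^\sigma)$ whenever $M_{ft}>0$. The second line gives $\nu_s\cdot(r^\sigma-r^\tau)=0$, so $\nu_s$ vanishes outside $E^{\sigma\tau}$. It also allows us to apply~\eqref{e-generic}.
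\end{proof}

Call a triple $f=(s,a,b)$ \emph{terminal} if $s$ is balanced, and either $\Lambda_f\neq0$ or $f$ has an unbalanced successor. For such a triple, put
\[
R_f=\{\sigma\in X_s:\xi_\sigma(s)=a\}\times\{\tau\in Y_s:\zeta_\tau(s,a)=b\}.
\]

\begin{lemma}\label{lem-leaf}
If $f$ is terminal, then $R_f$ is renewing.
\end{lemma}

\begin{proof}
Let $(\sigma,\tau)\in R_f$, let $F$ be the final class of $P^{\sigma\tau}$, and let $E_F=\{e\in E^{\sigma\tau}:i(e)\in F\}$. Since $s$ is balanced, Lemma~\ref{lem-squeeze} shows that $\nu_s$ is an invariant measure. So it is supported in $E_F$. All terms in~\eqref{e-nu} are nonnegative. Hence $\Lambda_f$ is supported in $E_F$, and so is $\nu_t$ for every successor $t$ of $f$.

If $\Lambda_f$ has a positive coordinate $e$, then $i(e)\in F$. Otherwise, let $t$ be an unbalanced successor. Lemma~\ref{lem-squeeze}, applied at $s$ and then at $t$, gives $\delta_t=\partial\nu_t$. No transition leaves $F$, so $\partial\nu_t$ is supported in $F$. Thus any state in the support of $\delta_t$ belongs to $F$.

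In both cases we have found a state of $F$ that can be chosen from $f$ alone, independently of $(\sigma,\tau)$.
\end{proof}

\subsection{Unrolling the cycles}

The game $G'$ may have cycles, so we need a measure of progress towards a terminal triple. To obtain rectangles, we make it depend on $\sigma$ only. Put $W_0(\sigma)=\emptyset$. Let $W_{k+1}(\sigma)$ be the set of states $s$ such that every tight triple $f=(s,\xi_\sigma(s),b)$ has $\Lambda_f\neq0$ or has a successor in $W_k(\sigma)$. These sets increase with $k$, so $W_{N+1}(\sigma)=W_N(\sigma)$.

\begin{lemma}\label{lem-progress}
For every $\sigma$, we have $o\in W_N(\sigma)$.
\end{lemma}

\begin{proof}
Let $C=S'\setminus W_N(\sigma)$. Each $s\in C$ has a tight triple $f=(s,\xi_\sigma(s),b)$ with $\Lambda_f=0$ and with all successors in $C$. Let $\zeta$ be a policy of MAX that makes these choices, and let $r$ be arbitrary. The restrictions to $C$ of $V(r^0)$ and of $J^{\xi_\sigma\zeta}(r)$ both solve the system $x_s=\kappa_f+M_fx$, $s\in C$. Its matrix has spectral radius less than $1$, so the two restrictions coincide.

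If $o\in C$, it follows that $J_o^{\xi_\sigma\zeta}(r)=0$ for all $r$. But $\xi_\sigma$ is greedy for $r=r^\sigma-\epsilon\one$ for some $\epsilon\in(0,1/4]$. For this $r$, we have $J_o^{\xi_\sigma\zeta}(r)\leq V_o(r)<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-protocol}]
The leaves are the terminal triples $f$, with the rectangles $R_f$. They are renewing by Lemma~\ref{lem-leaf}. For each balanced state $s$ and each $k\in[N]$, create a node with rectangle
\[
R_{s,k}=\{\sigma\in X_s: s\in W_k(\sigma)\}\times Y_s .
\]
Nodes with empty rectangles are omitted. By Lemma~\ref{lem-progress}, $R_{o,N}=\polmin\times\polmax$, and we take this node as the root.

Let $(\sigma,\tau)\in R_{s,k}$. Put $a=\xi_\sigma(s)$, $b=\zeta_\tau(s,a)$ and $f=(s,a,b)$. If $f$ is terminal, the pair lies in $R_f$. Otherwise $\Lambda_f=0$, and $f$ is tight by Lemma~\ref{lem-squeeze}. So $f$ has a successor in $W_{k-1}(\sigma)$, which forces $k\geq2$. Let $t$ be the first such successor in a fixed order. It is balanced, and the pair lies in $R_{t,k-1}$ by Lemma~\ref{lem-squeeze}.

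Split $R_{s,k}$ according to $a$, then $b$, and then $t$ if $f$ is not terminal. Given the previous ones, each of these quantities depends on only one of the two policies. So all the parts are rectangles, and they can be produced by successive two-way splits. If $s$ has $N_s$ triples, there are at most $N_sN$ final parts. Replace each nonempty final part by the node $R_f$ or $R_{t,k-1}$ that contains it. This uses at most $N_sN$ nodes, including $R_{s,k}$ itself.

The graph is acyclic because $k$ decreases. Summing over $s$ and $k$, it has at most $N^3+N\leq2N^3$ nodes.
\end{proof}

\section{The size of reductions in terms of renewal width}\label{sec-size}

A \emph{commitment} is a set of triples of $G$ in distinct states. Its rows form a position. There are at most $(|E|+1)^d$ commitments with at most $d$ triples.

\subsection{Gluing deflated games}

\begin{theorem}\label{th-upper}
A unichain game whose row family has renewal width $w$ has a value preserving reduction of size at most $(|E|+1)^{w+1}$.
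\end{theorem}

\begin{proof}
Call a position with at most $w$ entries \emph{winning} if the searcher can force a renewing position from it while holding at most $w$ entries. Its \emph{rank} is the least number of queries with which she can do so. At each winning position that is not renewing, fix some erasures followed by a query, such that every answer gives a winning position of smaller rank.

The reduction has a state for each commitment $x$ whose position is winning, and $o$ is the empty commitment.

If the position of $x$ is renewing, let $G_x$ be the game in which each state that occurs in $x$ keeps only its triple from $x$. Theorem~\ref{th-defl} applies to $G_x$. Attach a copy of its reduction and identify the distinguished state with $x$. The value of $x$ is then the mean payoff of $G_x$.

Otherwise, carry out the fixed erasures on $x$, and let $i$ be the queried state. In state $x$, MIN chooses $a\in A_i$ and MAX chooses $b\in B_{i,a}$. The play then moves, with reward $0$ and discount factor $1$, to the commitment obtained by adding $(i,a,b)$. These moves decrease the rank, so they create no cycle and the spectral radius condition holds. Each commitment contributes at most $|E|$ triples, which gives the size bound.

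Let $\sigma$ be optimal for MIN in~\eqref{e-eta}. If MIN chooses $\sigma(i)$ whenever $i$ is queried, then $\sigma$ is a policy of the game $G_x$ that is finally reached. So the mean payoff of $G_x$ is at most $\eta(r)$, and $V_o(r)\leq\eta(r)$. In the same way, MAX secures $V_o(r)\geq\eta(r)$ by choosing $\tau(i,a)$ for an optimal $\tau$.
\end{proof}

\subsection{A lower bound for every row family}\label{sec-lift}

Let $\cP$ be a unichain row family, with $m=\sum_i|\cP_i|$ rows in total. Define the game $G_q(\cP)$ as follows. In state $i$, MIN chooses $a\in[q]$. Then MAX chooses a row of $\cP_i$, which is the law of the next state. The action of MIN thus only determines which rewards apply. This game has row family $\cP$ and $|E|=qm$. A pair $(\sigma,\tau)$ selects the row $\tau(i,\sigma(i))$ in state $i$.

In this subsection we assume $q\geq(3m)^8$ and put $\beta=\exp(-\sqrt q/(2m))$. Since $\ln q\leq\frac32q^{1/4}$ and $q^{1/4}\geq9m^2$, we have $\sqrt q\geq6m^2\ln q$, that is,
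\begin{equation}\label{e-beta}
\beta\leq q^{-3m}.
\end{equation}
Densities refer to the uniform measures on $\polmin=[q]^S$ and on $\polmax$. A nonempty set $X\subset\polmin$ is a \emph{block} with \emph{kernel} $K\subset S$ if its members agree on $K$ and, for every $I\subset S\setminus K$, at most a fraction $q^{-|I|/2}$ of them take any prescribed values on $I$.

We use Janson's inequality in the following form~\cite[Thm.~2.18(ii)]{jlr}. Let a random set contain each element of a finite ground set independently, with possibly different probabilities. Consider a finite family of nonempty subsets of the ground set. Let $\lambda$ be the expected number of members contained in the random set. Let $\Delta$ be the expected number of ordered pairs of intersecting members, equal members included, that are both contained in it. Then no member is contained in it with probability at most $\exp(-\lambda^2/\Delta)$.

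\begin{lemma}[after the full range lemma of~\cite{ggks,lmmpz}]\label{lem-range}
Let $X$ be a block with kernel $K$, and let $Y\subset\polmax$ have density greater than $\beta$. Then there is $\sigma\in X$ such that every choice of rows on $S\setminus K$ is selected by $(\sigma,\tau)$ for some $\tau\in Y$.
\end{lemma}

\begin{proof}
We may assume $K\neq S$. Suppose that each $\sigma\in X$ misses some choice of rows $(\pi_i^\sigma)_{i\notin K}$. Draw $\tau$ uniformly, so that the values $\tau(i,a)$ are independent and uniform in $\cP_i$. Say that $\sigma$ is \emph{matched} if $\tau(i,\sigma(i))=\pi_i^\sigma$ for all $i\notin K$. There is no match when $\tau\in Y$. We obtain a contradiction by showing that the probability of no match is at most $\beta$.

Fix a row $p_i\in\cP_i$ for each $i\notin K$. Take one pair $(i,a)$ with $i\notin K$, and replace $\pi_i^\sigma$ by $p_i$ for all $\sigma$ with $\sigma(i)=a$. This does not increase the probability of a match. To see it, condition on all values of $\tau$ except $\tau(i,a)$. Nothing changes if some $\sigma$ with $\sigma(i)\neq a$ is matched, or if no $\sigma$ with $\sigma(i)=a$ meets its other requirements. In the remaining case, the probability of a match was at least $1/|\cP_i|$ and becomes exactly $1/|\cP_i|$. After doing this for all $(i,a)$, we may assume that $\pi_i^\sigma=p_i$ always.

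Apply Janson's inequality to the random set $\{(i,a):i\notin K,\ \tau(i,a)=p_i\}$ and to the sets $\{(i,\sigma(i)):i\notin K\}$, $\sigma\in X$. Put $\theta=\prod_{i\notin K}|\cP_i|^{-1}$, so that $\lambda=|X|\theta$. Two policies whose set of agreement outside $K$ is $I$ are both matched with probability $\theta^2\prod_{i\in I}|\cP_i|$. There are at most $|X|^2q^{-|I|/2}$ such ordered pairs. Hence
\[
\frac{\Delta}{\lambda^2}\leq\sum_{\emptyset\neq I\subset S\setminus K}\ \prod_{i\in I}\frac{|\cP_i|}{\sqrt q}
\leq \exp(m/\sqrt q)-1\leq\frac{2m}{\sqrt q},
\]
and the probability of no match is at most $\beta$.
\end{proof}

\begin{theorem}\label{th-lower}
Let $\cP$ be a unichain row family with $m$ rows and renewal width $w$, and let $q\geq(3m)^8$. Every order preserving reduction of $G_q(\cP)$ has size at least
\[
\tfrac12\,q^{w/18}\geq\tfrac12\,|E|^{w/21}.
\]
\end{theorem}

\begin{proof}
The displayed inequality follows from $|E|=qm\leq q^{9/8}$. We may assume $w\geq1$. Put $d=\lceil w/3\rceil-1$, so that $3d<w\leq m$. We show that every renewal protocol has more than $\frac12q^{(d+1)/2}\geq\frac12q^{w/6}$ nodes. By Theorem~\ref{th-protocol}, a reduction of size $N$ then satisfies $4N^3>q^{w/6}$, which is enough.

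Suppose that a protocol has at most $\frac12q^{(d+1)/2}$ nodes. We derive a strategy for the searcher that holds at most $3d$ entries, contradicting $3d<w$.

\emph{Cutting the rectangles into cells.}
Process the nodes one at a time, children before parents, and discard some policies at each node. At a node $z$, let $X$ and $Y$ be the two sides of its rectangle, with all previously discarded policies removed.

Repeat the following step while the remaining part $X'$ of $X$ has density greater than $q^{-(d+1)/2}$. Choose an inclusion-maximal set $K$, possibly empty, on which at least a fraction $q^{-|K|/2}$ of $X'$ take the same values $\alpha\in[q]^K$. Remove from $X'$ the policies that take these values. By maximality, they form a block with kernel $K$. The density of this block is at most $q^{-|K|}$ and greater than $q^{-|K|/2}q^{-(d+1)/2}$, so $|K|\leq d$. When the process stops, discard what remains of $X$.

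Next, for every $K$ with $|K|\leq d$, every $\alpha\in[q]^K$ and every position $\pi$ on $K$, put
\[
Y_{\alpha,\pi}=\{\tau\in Y:\tau(i,\alpha_i)=\pi_i\text{ for all }i\in K\}.
\]
Discard the members of those sets $Y_{\alpha,\pi}$ whose density is at most $\beta$. The sets themselves are all defined from the same $Y$ and are not updated. A \emph{cell} of $z$, with \emph{position} $\pi$, is the product of one of the blocks, with values $\alpha$ on its kernel, and a set $Y_{\alpha,\pi}$ of density greater than $\beta$. By construction:
\begin{enumerate}
\item[(a)] a cell of $z$ lies in the rectangle of $z$ and involves no policy discarded before $z$;
\item[(b)] a pair in the rectangle of $z$ lies in a cell of $z$, unless one of its policies was discarded at $z$ or before;
\item[(c)] the blocks of $z$ are disjoint.
\end{enumerate}

The discarded policies of MIN have total density at most $1/2$. Since $qm+1\leq q^2$ and $d<m$, those of MAX have total density at most
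\[
\tfrac12\,q^{(d+1)/2}(qm+1)^d\beta\leq\tfrac12\,q^{3m}\beta\leq\tfrac12 ,
\]
by~\eqref{e-beta}. At the root, $X$ and $Y$ therefore have density at least $1/2$. If $K\neq\emptyset$, at most a fraction $2q^{-|K|}<q^{-|K|/2}$ of this $X$ take given values on $K$. So the root has a cell with empty position.

\emph{The strategy.}
The searcher keeps track of a node $z$ and of a cell of $z$ whose position is her current position. She starts with the cell just found. Lemma~\ref{lem-range} gives her a policy $\sigma$ such that every completion of her position is selected by some pair $(\sigma,\tau)$ in the cell. If $z$ is a leaf, all these completions have a renewal state in common, and she has won.

Otherwise, by (c), $\sigma$ lies in at most one block of each child of $z$. She queries the states without an entry in the kernels of these blocks, and then holds at most $3d$ entries. Whatever the answers, some pair $(\sigma,\tau)$ in her cell selects rows that agree with all her entries. This pair lies in the rectangle of a child of $z$. By (a) and (b), it lies in a cell of that child. She has entries on the whole kernel of that cell, so she obtains its position by erasing the others. She continues from that cell, and reaches a leaf after finitely many steps.
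\end{proof}

Theorems~\ref{th-upper} and~\ref{th-lower} identify the hypotheses on the transition rows that can replace a common renewal state.

\begin{corollary}
Let $\mathcal C$ be a class of unichain row families. There is a polynomial $p$ such that every game with row family in $\mathcal C$ has an order preserving reduction of size at most $p(|E|)$ if and only if the renewal width is bounded on $\mathcal C$.
\end{corollary}

\section{Two natural relaxations of the renewal hypothesis}\label{sec-ex}

\subsection{An example with two renewal states}

The first relaxation allows the renewal state to be either of two fixed states, depending on the policies. Here it is enough to count the leaves in Theorem~\ref{th-protocol}.

Let $\ell$ be a positive multiple of $3$, and let $q\geq2$. The game $G_{\ell,q}$ has states $(k,j)\in\Z_3\times[\ell]$. We view them as three tracks, where $(k,1)$ is the entrance of track $k$. In state $(k,j)$, MIN chooses $a\in[q]$, and then MAX chooses to \emph{stay} or to \emph{leave}.
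\begin{itemize}
\item Staying leads to $(k,j+1)$ if $j<\ell$, and to $(k+1,1)$ if $j=\ell$.
\item Leaving leads to $(k',1)$. If $j\not\equiv k\pmod3$, then $k'$ is the element of $\Z_3$ that differs from both $k$ and $j\bmod3$. Otherwise $k'=k+1$.
\end{itemize}
The transitions are deterministic, and $|E|=6q\ell$.

\begin{theorem}\label{th-two}
The game $G_{\ell,q}$ is unichain. For every pair of policies, one of the states $(0,1)$ and $(1,1)$ is reached from every state in at most $3\ell$ steps. Every order preserving reduction of $G_{\ell,q}$ has size at least $q^{\ell/3}$. For $q=2$, this is $2^{|E|/36}$.
\end{theorem}

\begin{proof}
Fix a pair of policies. From any state, the play reaches the entrance of another track within $\ell$ steps. The induced map on the three entrances has no fixed point. So it has exactly one cycle, and this cycle contains $(0,1)$ or $(1,1)$. An entrance on the cycle is reached from any entrance in at most two applications of the map. This proves the first two claims.

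For $z\in[q]^\ell$, let $\sigma_z$ choose $z_j$ in every state $(k,j)$. Let $\tau_z$ stay in state $(k,j)$ if and only if MIN has just chosen $z_j$. Consider a renewing rectangle, with a common renewal state on track $h$. Let $Z$ be the set of words $z$ such that $(\sigma_z,\tau_z)$ lies in the rectangle.

Suppose that $z,z'\in Z$ first differ at an index $j\equiv h\pmod3$. The pair $(\sigma_z,\tau_{z'})$ also lies in the rectangle. Under this pair, a play that enters a track $k\neq h$ leaves it at index $j$, for the track that differs from $k$ and $h$. The final class then avoids track $h$, a contradiction.

So an element of $Z$ is determined by its coordinates $j\not\equiv h\pmod3$, and $|Z|\leq q^{2\ell/3}$. At least $q^{\ell/3}$ renewing rectangles are therefore needed to cover the $q^\ell$ pairs $(\sigma_z,\tau_z)$. Theorem~\ref{th-protocol} gives the bound.
\end{proof}

By Remark~\ref{rk-trivial}, the bound for $q=2$ is optimal up to the constant in the exponent. If instead $\ell$ is fixed and $q$ grows, the hitting time bound $H=3\ell$ is constant, as in the sublinear regime of~\cite{agqs}. The size is then $\Omega(|E|^{H/9})$.

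\subsection{An example with fast mixing}

The second relaxation is a bound on the Dobrushin coefficient
\[
\alpha(G)=1-\min_{e,e'\in E}\ \sum_{j\in S}\min(P_{ej},P_{e'j}).
\]
If $\alpha(G)<1$, any two rows have intersecting supports, so the game is unichain. This is the condition used for sampled relative value iteration~\cite{gjg}. The examples of~\cite{agqs} show that deflation can apply when $\alpha(G)=1$. The next theorem gives the cost of a reduction when the coefficient is small.

\begin{theorem}\label{th-dob}
Every game with $\alpha(G)\leq1/3$ has a value preserving reduction of size $|E|^{O(\log|E|)}$. There are arbitrarily large games with $\alpha(G)\leq1/3$ for which every order preserving reduction has size $|E|^{\Omega(\log|E|)}$.
\end{theorem}

\begin{proof}
Suppose that $\alpha(G)\leq1/3$, and fix a row $p$. It gives mass at least $2/3$ to the support of any row. So it gives mass at least $1/3$ to the intersection of the supports of any two rows. Draw $d=\lfloor2\log_{3/2}|E|\rfloor+1$ states independently from $p$. Since $|E|^2(2/3)^d<1$, some set $D$ of at most $d$ states meets all these intersections.

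Let the searcher query all of $D$. Her entries define a digraph on $D$ in which any two vertices have a common successor. This digraph has a single terminal strongly connected component. A vertex $c$ of that component is accessible from all of $D$. Every row charges $D$, so $c$ is a renewal state of every completion. The width is thus at most $d$, and Theorem~\ref{th-upper} gives the upper bound.

For the lower bound, let $S=[4k]$. Let each $\cP_i$ consist of the uniform distributions on the subsets of $S$ of size $3k$. Two such subsets share at least $2k$ states, so every game with these rows has $\alpha(G)\leq1/3$.

Take a position with fewer than $k$ entries, and any state $c$. Some set $C$ of $3k$ states avoids $c$ and all states with an entry. Complete the position so that every state of $C$ has the uniform distribution on $C$. Then $c$ is not accessible from $C$. So the position is not renewing, and $w(\cP)\geq k$.

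This family has $m=4k\binom{4k}{k}$ rows. For $q=(3m)^8$, the game $G_q(\cP)$ has $\log|E|=\Theta(k)$. By Theorem~\ref{th-lower}, its reductions have size at least $\frac12|E|^{k/21}$.
\end{proof}

\subsection{Approximate and signed reductions}\label{sec-scope}

With a common renewal state, one discounted game serves for every accuracy. Below the sizes in our lower bounds, the horizon $1/(1-\gamma)$ of a game with bounded reward coefficients must instead grow as a power of the inverse error. We do not control the exponent.

\begin{corollary}
Suppose that a unichain game $G$ has no order preserving reduction of size at most $N$. Then there are $C,p>0$, depending on $G$ and $N$, with the following property. Take any discounted game of size at most $N$, with discount factors at most $\gamma<1$ and with rewards~\eqref{e-reward} whose coefficients are at most $1$ in absolute value. For each of its states $o$,
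\[
\max_{\|r\|_\infty\leq1}|V_o(r)-\eta(r)|\geq C(1-\gamma)^p .
\]
\end{corollary}

\begin{proof}
Up to renaming, there are finitely many choices of states, actions and $o$. For each of them, the admissible data $(M,\kappa,\Lambda)$ form a compact set, on which the error is continuous. The error is also a semialgebraic function of these data. So the least error $\varepsilon(\gamma)$ is attained, and it is a nonincreasing semialgebraic function of $\gamma\in[0,1)$. It is positive, because a game with error zero would be a reduction. A semialgebraic function of one variable grows at most polynomially at infinity~\cite[Prop.~2.6.1]{bcr}. Apply this to $t\mapsto1/\varepsilon(1-1/t)$.
\end{proof}

\begin{remark}
The condition $\Lambda_f\geq0$ cannot be removed from Theorem~\ref{th-dob}, as the usual coupling argument shows. If $\alpha(G)<1$, the Shapley operator $T$ of $G$ contracts in the span seminorm, so $\eta\one+v=T(v)$ has a solution. Write $e=(i,a,b)$ and $e'=(j,a',b')$. The differences $x_{ij}=v_i-v_j$ satisfy
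\[
x_{ij}=\min_a\max_{b,a'}\min_{b'}\big\{r_e-r_{e'}+(P_e-P_{e'})v\big\},
\qquad
\eta=\min_a\max_b\Big\{r_e+\sum_kP_{ek}\,x_{ki}\Big\}.
\]
Moreover, $(P_e-P_{e'})v$ is a nonnegative combination of the differences $x_{kl}$, with weights that do not depend on $v$ and sum to at most $\alpha(G)$. With intermediate states for the innermost minimum, these equations describe a discounted game of size $O(|E|^2)$ that computes $\eta$. Its rewards involve a subtraction. For games with $\alpha(G)\leq1/3$, the superpolynomial size in Theorem~\ref{th-dob} is thus the price of preserving the order of the rewards, as deflation does.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ag} M.~Akian and S.~Gaubert, Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial, arXiv:1310.4953, 2013.

\bibitem{agqs} M.~Akian, S.~Gaubert, Z.~Qu and O.~Saadi, Solving ergodic Markov decision processes and perfect information zero-sum stochastic games by variance reduced deflated value iteration, in \emph{Proc. IEEE Conference on Decision and Control}, 2019.

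\bibitem{aggk} X.~Allamigeon, S.~Gaubert, J.~Grand-Cl\'ement and R.~Katz, Sharper bounds on the thresholds for sensitive and Blackwell optimality, arXiv:2610.10295, 2026.

\bibitem{ad} A.~Atserias and V.~Dalmau, A combinatorial characterization of resolution width, \emph{J. Comput. System Sci.} 74, 2008.

\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{fh} E.~A.~Feinberg and J.~Huang, On the reduction of total-cost and average-cost MDPs to discounted MDPs, arXiv:1507.00664, 2015.

\bibitem{fgo} N.~Fijalkow, P.~Gawrychowski and P.~Ohlmann, The complexity of mean payoff games using universal graphs, arXiv:1812.07072, 2018.

\bibitem{ggks} A.~Garg, M.~G\"o\"os, P.~Kamath and D.~Sokolov, Monotone circuit lower bounds from resolution, \emph{Theory of Computing} 16, 2020.

\bibitem{gjg} A.~Gupta, R.~Jain and P.~W.~Glynn, An empirical algorithm for relative value iteration for average-cost MDPs, in \emph{Proc. IEEE Conference on Decision and Control}, 2015.

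\bibitem{hl} C.~Hertrich and G.~Loho, Neural networks and (virtual) extended formulations, arXiv:2411.03006, 2024.

\bibitem{jlr} S.~Janson, T.~{\L}uczak and A.~Ruci\'nski, \emph{Random Graphs}, Wiley, 2000.

\bibitem{jukna} S.~Jukna, Lower bounds for tropical circuits and dynamic programs, arXiv:1406.3065, 2014.

\bibitem{kw} M.~Karchmer and A.~Wigderson, Monotone circuits for connectivity require super-logarithmic depth, \emph{SIAM J. Discrete Math.} 3, 1990.

\bibitem{ll} T.~M.~Liggett and S.~A.~Lippman, Stochastic games with perfect information and time average payoff, \emph{SIAM Review} 11, 1969.

\bibitem{lmmpz} S.~Lovett, R.~Meka, I.~Mertz, T.~Pitassi and J.~Zhang, Lifting with sunflowers, in \emph{Proc. Innovations in Theoretical Computer Science}, 2022.

\bibitem{razborov} A.~A.~Razborov, Unprovability of lower bounds on circuit size in certain fragments of bounded arithmetic, \emph{Izvestiya: Mathematics} 59, 1995.

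\bibitem{drv} S.~F.~de~Rezende and M.~Vinyals, Lifting with colourful sunflowers, in \emph{Proc. Computational Complexity Conference}, 2025.

\bibitem{ross} S.~M.~Ross, Non-discounted denumerable Markovian decision models, \emph{Ann. Math. Statist.} 39, 1968.

\bibitem{sokolov} D.~Sokolov, Dag-like communication and its applications, in \emph{Proc. Computer Science Symposium in Russia}, 2017.

\bibitem{zp} U.~Zwick and M.~Paterson, The complexity of mean payoff games on graphs, \emph{Theoret. Comput. Sci.} 158, 1996.

\end{thebibliography}

\end{document}
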